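# Sharp Laws for the Overshoot of Catastrophic Forgetting in Teacher and Student Networks with General Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** While a network learns a new task, its error on an old task can rise above its final value. Asanuma et al. found this *overshoot* in a linear teacher-student model with whitened Gaussian inputs and classified it in part. We study it in every finite dimension, for non-Gaussian inputs and non-commuting covariances. For Gaussian or elliptical inputs with any spectrum, a common input distribution and isotropic teachers, we prove that no overshoot occurs at any time up to half the learning rate at which training diverges. The fraction one half is optimal, and analogous bounds hold for general inputs. For inputs with a density, we obtain the exact learning rate at which late overshoot begins. We also determine the worst-case height of the peak in terms of the forgetting value, the learning rate and the input similarity. In the original model, we complete the phase diagram and find the optimal schedule without overshoot.

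## 1. Introduction

A system that learns continually is usually in use while it learns. Catastrophic forgetting must therefore be judged along the whole trajectory. Experiments show that old-task performance often drops sharply after a task switch and then partly recovers, an effect called the stability gap [2].

Asanuma et al. [1] exhibited such a transient in a solvable model. A linear student learns two teachers in turn by on-line stochastic gradient descent (SGD). The inputs are white Gaussian vectors on two overlapping subspaces, and the dimension tends to infinity. In terms of a normalized learning rate $a$, training converges for $a<2$ and overshoots for $1<a<2$. They also settled $a=1$. They left the range $a<1$ undecided and discussed non-Gaussian inputs only heuristically.

Later theories describe task similarity in two-layer networks [3] and forgetting after each task has been fitted [4, 5]. For general covariances, Ding et al. [6] bound the forgetting of SGD from above and below. Time-averaged transient costs are studied in [7], and optimal training protocols in [8]. For one task, the second-moment dynamics and its stability threshold are classical [9, 10, 11], and SGD has been compared with gradient descent up to constant factors [12]. Overshoot is decided by the sign of a difference of two comparable terms, which constant-factor bounds do not determine. We know of no earlier sharp overshoot criterion beyond the model of [1].

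We prove four results.

1. The boundary $a=1$ is the isotropic case of a law that holds for every spectrum and at all times (Theorem 1).
2. The onset of late overshoot has an exact variational formula (Theorem 2).
3. The worst-case height of the peak has an exact formula (Theorem 3).
4. The undecided range of [1] has an explicit phase boundary, and a warm-up removes overshoot at a finite cost in time (Theorem 4).

The main new tool is a generating-function identity that compares the second moment of SGD with its first moment, with the sharp factor two.

## 2. Model

### 2.1 Teacher-student framework

The tasks have teachers $B_1,B_2\in\mathbb R^N$. As in [1], the student $J_0$ at the switch has zero error on task 1. It then follows
$$J_{m+1}=J_m+\gamma\,x_mx_m^T(B_2-J_m),\qquad \gamma>0.$$
The $x_m$ are independent copies of a task-2 input $x$ with finite fourth moments. They are independent of $(J_0,B_1,B_2)$, which may be random with finite second moments.

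All updates lie in the span $V$ of the task-2 inputs, so all matrices below act on $V$. Put $n=\dim V$ and $H=\mathbb E\,xx^T$. We use an eigenbasis of $H$ with $0<\lambda_1\le\dots\le\lambda_n$, breaking ties in any way. Let $A\ne0$ be the compression to $V$ of the second-moment matrix of the task-1 inputs. It need not commute with $H$. The expected generalization error on task 1 is
$$\epsilon_1(m)=\tfrac12\,\mathbb E\,(J_m-J_0)^TA(J_m-J_0).$$

### 2.2 Input distributions

We use constants $R^2$ and $\kappa\ge\frac12$ such that
$$\mathbb E\,\|x\|^2xx^T\preceq R^2H,\qquad 
\mathbb E\,(x^TMx)xx^T\preceq\kappa\{\operatorname{tr}(HM)H+2HMH\}\quad(M\succeq0).\tag{1}$$
Conditions of this kind are standard [6, 11]. The first implies $\lambda_n\le R^2$.

For centered Gaussian inputs, $R^2=\operatorname{tr}H+2\lambda_n$ works, and the second relation is an equality with $\kappa=1$. It is also an equality for centered elliptical inputs with $n\ge2$, with $\kappa\ge n/(n+2)$. In general, by Cauchy–Schwarz, $\kappa$ can be any bound on the kurtosis $\mathbb E(w^Tx)^4/(w^THw)^2$ over all directions $w$.

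### 2.3 Weight space similarity

Let $d$ be the projection of $B_2-J_0$ onto $V$, and let $D=\mathbb E\,dd^T\neq0$. If task 1 has full rank, then $J_0=B_1$. Isotropically correlated teachers then give $D\propto I$, and greater teacher similarity makes $D$ smaller.

## 3. Theory

### 3.1 Task 2 learning

For symmetric matrices, write $\langle M,M'\rangle=\operatorname{tr}(MM')$. Define
$$Q=I-\gamma H,\qquad TM=\mathbb E\,(I-\gamma xx^T)M(I-\gamma xx^T).$$
The map $T$ is self-adjoint and order preserving, and $TM\succeq QMQ$ for $M\succeq0$. The vector $e_m=d-(J_m-J_0)$ obeys $e_{m+1}=(I-\gamma x_mx_m^T)e_m$. Hence
$$2\epsilon_1(m)=\langle A,D\rangle+X_m,\qquad X_m=\langle A,T^mD\rangle-2\operatorname{tr}(AQ^mD).\tag{2}$$

Split $M=M_+-M_-$ into its positive and negative parts, and put $|M|=M_++M_-$. Then $|\langle M,TM\rangle|\le\langle|M|,T|M|\rangle$, so the spectral radius $\rho$ of $T$ is its largest eigenvalue. For $\theta\ge0$, define
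$$\gamma(\theta)=\inf_{M=M^T}\frac{2\operatorname{tr}(HM^2)-\theta\operatorname{tr}M^2}{\mathbb E(x^TMx)^2},\tag{3}$$
where $M$ ranges over matrices with nonzero denominator. Since
$$\langle M,TM\rangle=\operatorname{tr}M^2-2\gamma\operatorname{tr}(HM^2)+\gamma^2\mathbb E(x^TMx)^2,$$
the number $\rho-(1-\gamma\theta)$ has the sign of $\gamma-\gamma(\theta)$. Note that $\gamma(\theta)\le0$ for $\theta\ge2\lambda_1$.

The case $\theta=0$ gives the known stability threshold $\gamma_{\max}=\gamma(0)$ [11]. We assume $\gamma<\gamma_{\max}$. Then $X_m\to0$, and the forgetting value is $\langle A,D\rangle/2$. **Overshoot** means that $X_m>0$ for some $m$.

For Gaussian or elliptical inputs and $\theta<2\lambda_1$, $\gamma(\theta)$ is the root, with all denominators positive, of
$$\sum_i\frac{\kappa\gamma\lambda_i^2}{2\lambda_i-\theta-2\kappa\gamma\lambda_i^2}=1.\tag{4}$$
Indeed, at this root the diagonal matrix with entries $\lambda_i/(2\lambda_i-\theta-2\kappa\gamma\lambda_i^2)$ is an eigenvector of $T$ with eigenvalue $1-\gamma\theta$. A positive definite eigenvector of an order-preserving map belongs to its spectral radius.

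For general inputs, let $\bar\gamma\in(0,1/(2\kappa\lambda_n))$ solve
$$\sum_i\frac{\kappa\bar\gamma\lambda_i}{1-2\kappa\bar\gamma\lambda_i}=1.$$
By (4), $\bar\gamma=\gamma_{\max}/2$ for Gaussian or elliptical inputs.

### 3.2 Comparison of the first and second moments

For $u,v\in(0,1]$, put
$$W_k(u)=2u^k-u^{2k},\qquad G_k(u,v)=\sum_{j=0}^{k-1}u^{2(k-1-j)}v^j .$$

**Lemma 1.** For all $k\ge0$,
$$2(1-u)G_k(u,v)+2(1-v)G_k(v,u)\le \frac{W_k(u)}v+\frac{W_k(v)}u.\tag{5}$$
If $u\le v$, each of the two terms on the left is at most $W_k(v)/u$.

*Proof.* Write $[c]=(1-cw)^{-1}$ for a formal variable $w$. Multiply the right side of (5) minus the left side by $uv\,w^k$, and sum over $k$. This gives
$$\mathcal G=u(2[u]-[u^2])+v(2[v]-[v^2])-2uvw\{(1-u)[u^2][v]+(1-v)[v^2][u]\}.$$
With $P=(1-uw)(1-vw)$, clearing denominators gives
$$P(1-u^2w)(1-v^2w)\,\mathcal G=(u+v)(1-uvw)P+2(u-v)^2w(1-u-v+uvw).$$
Multiply by $1-uvw$ and use the identities
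$$(1-uvw)^2=(1-u^2w)(1-v^2w)+(u-v)^2w,$$
$$(u+v)P+2(1-uvw)(1-u-v+uvw)=(u+v-2uv)P+2(1-u)(1-v).$$
The result is
$$\mathcal G=(u+v)[uv]+(u-v)^2w\,[uv][u^2][v^2]\bigl\{u+v-2uv+2(1-u)(1-v)[u][v]\bigr\}.$$
Every coefficient of this series is nonnegative, which proves (5).

Now let $u\le v$. Since $G_k(v,u)\le G_k(v,v)$,
$$2(1-v)G_k(v,u)\le2(v^k-v^{2k})/v\le W_k(v)/u.$$
The other bound is $2u(1-u)G_k(u,v)\le W_k(v)$. It holds for $k=0$. It follows by induction from $G_{k+1}=u^2G_k+v^k$ and
$$u^2W_k(v)+2u(1-u)v^k=2uv^k-(uv^k)^2\le W_{k+1}(v).\qquad\square$$

**Lemma 2.** Let $u_1\ge\dots\ge u_n$ lie in $(0,1)$. Put $p_i=1-u_i$, and suppose $\sum_ip_i/(2u_i)\le1$. Define
$$y_i(k+1)=u_i^2y_i(k)+\frac{p_i}2\sum_jp_jy_j(k),\qquad y_i(0)=\mathbf 1\{i\le l\}.$$
Then, for all $k\ge0$ and $1\le h,l\le n$,
$$\sum_{i\le h}p_iy_i(k)\le2\sum_{i\le\min(h,l)}p_iu_i^k .$$

*Proof.* Put $b=\min(h,l)$ and use strong induction on $k$. Unroll the recursion and insert the claim with $h=n$ at all earlier times. This gives
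$$\sum_{i\le h}p_iy_i(k)\le\sum_{i\le b}p_iu_i^{2k}+\sum_{i\le h}\sum_{j\le l}p_i^2p_jG_k(u_i,u_j).$$
It suffices to bound the double sum by
$$\sum_{i\le b}\sum_{j\le n}p_ip_j\frac{W_k(u_i)}{2u_j},\tag{6}$$
because (6) is at most $\sum_{i\le b}p_iW_k(u_i)$.

For the terms with $i,j\le b$, symmetrize in $i,j$ and apply (5). Every other term has one index $i'\le b$ and one index $j'>b$, and each such pair occurs at most once. Since $u_{j'}\le u_{i'}$, the last assertion of Lemma 1 bounds that term by the $(i',j')$ term of (6). $\square$

The next lemma does not use $\kappa$. It adapts the standard majorization argument for doubly stochastic maps [13].

**Lemma 3.** Suppose $TI\preceq\operatorname{diag}(t_1,\dots,t_n)$ with $t_1\ge\dots\ge t_n\ge0$. If $A$ and $D$ are diagonal with nonincreasing entries, then
$$\langle A,T^mD\rangle\le\sum_iA_{ii}D_{ii}t_i^m.$$

*Proof.* Let $\sigma_i(M)$ be the eigenvalues of $M\succeq0$ in decreasing order. Ky Fan's principle says that $\sum_{i\le h}\sigma_i(M)$ is the maximum of $\langle P,M\rangle$ over orthogonal projections $P$ of rank $h$. For projections $P,P'$ of ranks $h,l$, self-adjointness gives
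$$\langle P,TP'\rangle\le\min\{\langle P,TI\rangle,\langle P',TI\rangle\}\le\sum_{i\le\min(h,l)}t_i .$$
Write $M$ as a nonnegative combination of its nested spectral projections. Then $\sum_{i\le h}\sigma_i(TM)\le\sum_{i\le h}t_i\sigma_i(M)$. Induction and summation by parts give $\sum_{i\le h}\sigma_i(T^mD)\le\sum_{i\le h}t_i^mD_{ii}$. Finally, write $A$ as a nonnegative combination of nested projections. $\square$

### 3.3 Fluctuations of the student

Here $d$ is a fixed unit vector, $0\preceq A\preceq I$, and $a=\gamma R^2<2$. Put $\mu_m=Q^md$ and $\Sigma_m=\operatorname{Cov}(e_m)$. For Gaussian inputs, take $R^2=\operatorname{tr}H+2\lambda_n$ and define the input similarity
$$s=\frac{\operatorname{tr}(AH)+2\lambda_n}{\operatorname{tr}H+2\lambda_n}\in(0,1].$$
In the model of [1], with $A$ normalized, $s$ tends to the fraction of task-2 coordinates shared with task 1.

**Lemma 4.** We have $\langle A,\Sigma_m\rangle\le\beta(1-\|\mu_m\|^2)$, where
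$$\beta=\frac a2\ \text{ for arbitrary inputs},\qquad \beta=\frac{as}{2-a+as}\ \text{ for Gaussian inputs}.\tag{7}$$

*Proof.* The covariance satisfies $\Sigma_0=0$ and
$$\Sigma_{m+1}=T\Sigma_m+\gamma^2\{\mathbb E(x^T\mu_m)^2xx^T-H\mu_m\mu_m^TH\}.$$
Since $TI\preceq I$,
$$\operatorname{tr}\Sigma_{m+1}-\operatorname{tr}\Sigma_m\le\mu_m^T(a\gamma H-\gamma^2H^2)\mu_m\le\tfrac a2(\|\mu_m\|^2-\|\mu_{m+1}\|^2).$$
Summing proves the general bound.

For Gaussian inputs, $\Sigma_m=Y_m+Z_m$, where $Y_0=Z_0=0$ and
$$Y_{m+1}=QY_mQ+\gamma^2H(Y_m+\mu_m\mu_m^T)H,$$
$$Z_{m+1}=QZ_mQ+\gamma^2HZ_mH+\gamma^2\langle H,Y_m+Z_m+\mu_m\mu_m^T\rangle H.$$
Both matrices are positive semidefinite, and $Z_m$ is diagonal. Put $\xi_i=\beta+(1-\beta)A_{ii}$, which lies between $\max(\beta,A_{ii})$ and $1$. With $b=\gamma\sum_i\xi_i\lambda_i$, we have
$$b+2\gamma\lambda_n=a\{\beta+(1-\beta)s\}=2\beta.$$
Consider $L_m=\operatorname{tr}Y_m+\sum_i\xi_i(Z_m)_{ii}+\beta\|\mu_m\|^2$. In $L_{m+1}-L_m$, the coefficients of $(Y_m)_{ii}$, $(Z_m)_{ii}$ and $(\mu_m)_i^2$ are $\gamma\lambda_i$ times
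$$b-2(1-\gamma\lambda_i),\qquad b-2\xi_i(1-\gamma\lambda_i),\qquad b+(1+\beta)\gamma\lambda_i-2\beta,$$
respectively. Each is at most $b+2\gamma\lambda_n-2\beta=0$. Therefore $\langle A,\Sigma_m\rangle+\beta\|\mu_m\|^2\le L_m\le L_0=\beta$. $\square$

## 4. Results

### 4.1 Absence of overshoot

**Theorem 1.** Let $D$ be diagonal with nonincreasing entries, for example $D\propto I$. Then $X_m\le0$ for every $m$ in each of the following cases.

- **(a)** $A_{ii}/\lambda_i$ is nonincreasing in $i$, and $\gamma\le\bar\gamma$. The off-diagonal entries of $A$ are unrestricted. For Gaussian or elliptical inputs, the rate condition is $\gamma\le\gamma_{\max}/2$.
- **(b)** $A$ is diagonal with nonincreasing entries, and $\gamma R^2\le1$.
- **(c)** $A=H$, $D\propto I$, and $\gamma R^2\le\frac12$.

The constant in (b) is optimal. For Gaussian inputs with $D=I$, $A=H^\nu$ and $\gamma=c\gamma_{\max}$, $0<c<1$, overshoot is absent for all dimensions and spectra **if and only if** $\nu\le1$ and $c\le\frac12$.

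*Proof.* (a) Put $\omega=1/(2\kappa)\le1$, $U=I-2\kappa\gamma H$, and
$$SM=UMU+2\kappa^2\gamma^2\langle H,M\rangle H.$$
Then $Q=(1-\omega)I+\omega U$. By (1), $TM\preceq(1-\omega)M+\omega SM$ for $M\succeq0$. Both sides of this inequality define order-preserving maps, so
$$X_m\le\sum_{k=0}^m\binom mk\omega^k(1-\omega)^{m-k}\bigl\{\langle A,S^kD\rangle-2\operatorname{tr}(AU^kD)\bigr\}.$$
On diagonal matrices, $S$ is the recursion of Lemma 2 with $p_i=2\kappa\gamma\lambda_i$. The hypothesis of that lemma is $\gamma\le\bar\gamma$. The vectors $(D_{ii})$ and $(A_{ii}/p_i)$ are nonnegative combinations of indicators of initial segments. By bilinearity and Lemma 2, every expression in braces is nonpositive.

(b) Here $TI\preceq Q$. Lemma 3 gives $\langle A,T^mD\rangle\le\operatorname{tr}(AQ^mD)$, and the right side is nonnegative.

(c) Take $D=I$. Put $q_i=1-\gamma\lambda_i$, $f_m=\operatorname{tr}T^mI$ and $\ell_m=\gamma\langle H,T^mI\rangle$. Since $TI\preceq I-\frac32\gamma H$, the sequence $\ell_m$ decreases and $f_m-f_{m+1}\ge\frac32\ell_m$.

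Let $k=\lceil2m/3\rceil$ and $z=3k/2\in[m,m+1]$. Lemma 3 and $1-\frac32\gamma\lambda_i\le q_i^{3/2}$ give $f_k\le\sum_iq_i^z$. The inequality $TM\succeq QMQ$ gives $f_{m+1}\ge\sum_iq_i^{2m+2}$. Thus
$$\{\tfrac32(m+1)-z\}\,\ell_m\le f_k-f_{m+1}\le(2m+2-z)\sum_i\gamma\lambda_iq_i^m .$$
As $z\le m+1$, this yields $\ell_m\le2\sum_i\gamma\lambda_iq_i^m$, which is $X_m\le0$.

*Optimality.* For Gaussian inputs with $H=A=D=I$, we have $R^2=n+2$, $\gamma_{\max}=2/R^2$, and
$$X_m/n=(1-2\gamma+R^2\gamma^2)^m-2(1-\gamma)^m.$$
This is eventually positive when $\gamma>1/R^2=\gamma_{\max}/2$.

For $\nu>1$, take $H=\operatorname{diag}(\delta,1)$. By (4), $\gamma\to2c/3$ as $\delta\to0$. The Gaussian recursion gives $(T^mI)_{11}\ge(1-2\gamma\delta)^m$ and $(T^{m+1}I)_{22}\ge\gamma^2\delta\,(T^mI)_{11}$. Hence
$$X_{m+1}\ge\gamma^2\delta(1-2\gamma\delta)^m-2(1-\gamma)^{m+1}-2\delta^\nu.$$
This is positive for $m=\lceil1/\delta\rceil$ and small $\delta$. $\square$

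### 4.2 Onset of overshoot

Now let $A$ and $D$ be arbitrary. Let $P_\lambda$ be the spectral projections of $H$, and put $c_\lambda=\operatorname{tr}(AP_\lambda D)$. Let $\lambda_*$ be the smallest eigenvalue with $c_\lambda\ne0$, if there is one. For example, $A\succ0$ and $D\propto I$ give $\lambda_*=\lambda_1$ and $c_{\lambda_*}>0$.

**Theorem 2.** Suppose that $x$ has a density on $V$ and that $\gamma\lambda_n\le1$.

- **(a)** If all $c_\lambda$ vanish, or if $c_{\lambda_*}<0$, then $X_m>0$ for all large $m$.
- **(b)** If $c_{\lambda_*}>0$ and $\gamma\ne\gamma(\lambda_*)$, then $X_m$ has the sign of $\gamma-\gamma(\lambda_*)$ for all large $m$.
- **(c)** We have $\frac12\gamma_{\max}\le\gamma(\lambda_1)<\gamma_{\max}$, with equality on the left if and only if $H\propto I$.

The condition $\gamma\lambda_n\le1$ is automatic when the kurtosis along a top eigenvector $w$ is at least two: take $M=ww^T$ in (3).

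*Proof.* For nonzero $e,w$, the polynomial $w^Te-\gamma(w^Tx)(x^Te)$ is nonzero almost surely. So $T$ maps every nonzero positive semidefinite matrix to a positive definite one.

We use the Perron–Frobenius argument. The identity
$$\langle|M|,T|M|\rangle-\langle M,TM\rangle=4\langle M_+,TM_-\rangle$$
shows that every top eigenvector is semidefinite. It is then definite, because $TM=\rho M$. Choose one such $M_*\succ0$. The matrix $TD$ lies between two positive multiples of $M_*$, so $\langle A,T^mD\rangle$ lies between two positive multiples of $\rho^m$ for $m\ge1$.

The second term of $X_m$ in (2) is $-2\sum_\lambda c_\lambda(1-\gamma\lambda)^m$. Comparing the leading exponentials proves (a). It also proves (b), since $\rho-(1-\gamma\lambda_*)$ has the sign of $\gamma-\gamma(\lambda_*)$.

For (c), the density makes the denominator in (3) positive for $M\neq0$, so the infima are attained. The inequalities follow from
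$$\operatorname{tr}(HM^2)\le2\operatorname{tr}(HM^2)-\lambda_1\operatorname{tr}M^2<2\operatorname{tr}(HM^2).$$
If $H\propto I$, the first is an equality for every $M$. Conversely, a minimizer for $\gamma(\lambda_1)$ is a top eigenvector of $T$ at that rate, so it is definite. Equality then forces $\operatorname{tr}((H-\lambda_1I)M^2)=0$, and hence $H=\lambda_1I$. $\square$

### 4.3 Height of the overshoot

Normalize as in Section 3.3. The final value of $2\epsilon_1$ is $F=d^TAd$. Write $F=\cos^2\psi$ with $0\le\psi\le\pi/2$, and define
$$\Gamma(F,\beta)=\max_{0\le\chi\le\pi/2}\cos^2(\psi-\chi)\,(\cos^2\chi+\beta).$$

**Theorem 3.** Suppose $a=\gamma R^2<2$ and $\gamma\lambda_n\le1$. With $\beta$ as in (7),
$$\sup_m2\epsilon_1(m)\le\Gamma(F,\beta).$$
Both versions are sharp. For every $F\in[0,1]$, $a\in(0,2)$ and $s\in(0,1]$, there are Gaussian problems with final value $F$ whose parameters tend to $(a,s)$ and whose peaks tend to $\Gamma\bigl(F,as/(2-a+as)\bigr)$.

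*Proof.* Put $v=d-\mu_m$. Then $2\epsilon_1(m)=v^TAv+\langle A,\Sigma_m\rangle$. If $v=0$, this vanishes by Lemma 4. Otherwise, let $\varphi$ be the angle between $v$ and $d$.

Since $0\preceq Q^m\preceq I$, we have $\|v\|^2\le v^Td$. Thus $\|v\|\le\cos\varphi$. Also
$$1-\|\mu_m\|^2=2\|v\|\cos\varphi-\|v\|^2\le\cos^2\varphi.$$
Write $v^TAv=\|v\|^2\cos^2\chi$ with $0\le\chi\le\pi/2$. Apply Cauchy–Schwarz to both terms of $v^Td=v^TAd+v^T(I-A)d$ to obtain
$$\cos\varphi\le\cos\psi\cos\chi+\sin\psi\sin\chi=\cos(\psi-\chi).$$
Lemma 4 now gives the upper bound.

For sharpness, continuity lets us assume $s<1$. Fix a maximizing $\chi$ and take $\gamma=1$. Let $H$ have two eigenspaces:

- a fast one, of dimension $k$, with eigenvalue $h=a(1-s)/k$;
- a slow one, of dimension $k'$, with eigenvalue $h'=as/k'$.

Choose unit vectors $f$ and $f'$ in these spaces, and set $d=\cos(\psi-\chi)f+\sin(\psi-\chi)f'$. Let $A$ project onto the span of $\cos\chi\,f-\sin\chi\,f'$ and the slow directions orthogonal to $f'$. Then $d^TAd=F$. As $k'\to\infty$ and then $k\to\infty$, the parameters tend to $(a,s)$.

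Fix $k$ large and $m$, and let $k'\to\infty$. Let $y_j$ be the trace of $T^j(dd^T)$ on the fast space. The total trace is at most one, so $\langle H,T^j(dd^T)\rangle=hy_j+O(h')$. The Gaussian recursion gives, in the limit,
$$y_j=\cos^2(\psi-\chi)\{1-h(2-2h-kh)\}^j .$$
The total variance in the slow directions orthogonal to $f'$ tends to $as\sum_{j<m}hy_j$. The mean displacement $v$ tends to $\{1-(1-h)^m\}\cos(\psi-\chi)f$.

Now let $m\to\infty$ and then $k\to\infty$. This variance tends to $\beta\cos^2(\psi-\chi)$, and $v^TAv$ tends to $\cos^2(\psi-\chi)\cos^2\chi$. Their sum is $\Gamma(F,\beta)$. $\square$

### 4.4 Overlapping subspaces

In the model of [1], the inputs are Gaussian and $H=\sigma_2^2I$. The matrix $A/\sigma_1^2$ projects onto the shared coordinates. Their constants are
$$C_1=\langle A,D\rangle/\sigma_1^2,\qquad C_2=\operatorname{tr}A\operatorname{tr}D/(n\sigma_1^2).$$
Assume both are positive, and put $K=C_2/C_1$.

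We allow a continuous positive schedule $a(t)$, with $\gamma_j\sigma_2^2=\alpha_j=a(j/n)/n$. A constant schedule is the parameter $a=\eta r\sigma_2^2$ of [1]. At step $j$, the map $T$ multiplies traceless matrices by $1-2\alpha_j+2\alpha_j^2$ and multiplies $I$ by $1-2\alpha_j+(n+2)\alpha_j^2$.

Take products of these factors and let $n\to\infty$, with $t=m/n$ and $C_1,C_2$ fixed. With $\tau=\int_0^ta$ and $\Phi=\int_0^ta^2$, we obtain
$$\frac{2\epsilon_1}{\sigma_1^2}=C_1(1-e^{-\tau})^2+C_2e^{-2\tau}(e^\Phi-1),\qquad
\frac{\epsilon_2(t)}{\epsilon_2(0)}=\exp\Bigl\{-t+\int_0^t(1-a)^2\Bigr\},$$
where $\epsilon_2$ is the task-2 error. For constant $a$, these are the curves of [1]. We call $\int_0^\infty(1-a)^2dt$ the *delay*, since it is the time lost relative to the fastest schedule $a=1$. There is no overshoot exactly when, at all times,
$$\Phi\le g(\tau):=\log\frac{K-1+2e^\tau}{K}.\tag{8}$$

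**Theorem 4.** For these limiting curves, a constant rate $a\in(0,2)$ overshoots if and only if $a>a_c$. If $K\le2$, then $a_c=1$. If $K>2$, then $a_c$ is the unique root in $(2/(K+1),1)$ of
$$K\,a^a(1-a)^{1-a}=2^a(K-1)^{1-a}.\tag{9}$$
For $K>2$, the schedule $a_*=\max\{a_c,g'(\tau)\}$ has the least delay among schedules without overshoot. This delay is finite and equals
$$\frac{(1-a_c)^2}{a_c}\tau_*+\frac1{a_c}-1+\log a_c,\qquad \tau_*=\log\frac{a_c(K-1)}{2(1-a_c)}.$$

*Proof.* For constant $a$, we have $\Phi=a\tau$. So (8) gives $a_c=\inf_{\tau>0}g(\tau)/\tau$. The function $g(\tau)-\tau$ is monotone and runs from $\log(1+1/K)$ to $\log(2/K)$. For $K\le2$, the infimum is therefore one.

For $K>2$, $g''=g'(1-g')>0$, and $g'$ increases from $2/(K+1)$ to one. The function $g-\tau g'$ decreases strictly from a positive value to $\log(2/K)<0$. Its unique zero $\tau_*$ minimizes $g/\tau$, and $a_c=g'(\tau_*)$. Eliminating $\tau_*$ gives (9).

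For the schedule, we use the classical taut-string argument. Under $a_*$, $\Phi$ equals $a_c\tau$ up to $\tau_*$ and equals $g$ afterwards. So (8) holds.

Take any competitor with finite delay. By Cauchy–Schwarz, its $\tau$ tends to infinity, so we can parametrize it by $\tau$. Then $d\Phi/d\tau=a$, and the delay is $\int\phi(a)\,d\tau$ with the convex function $\phi(a)=(1-a)^2/a$. For $b\ge\tau_*$, convexity and integration by parts give
$$\int_0^b\{\phi(a)-\phi(a_*)\}\,d\tau\ge\phi'(a_*(b))\,(\Phi-g)(b)-\int_{\tau_*}^b(\Phi-g)\,d\phi'(a_*)\ge0 .$$
The last step uses $\Phi\le g$ and the fact that $\phi'(a_*)$ is negative and nondecreasing. Letting $b\to\infty$ proves optimality.

The constant phase contributes $(1-a_c)^2\tau_*/a_c$ to the delay. Afterwards $da_*/dt=a_*^2(1-a_*)$, which contributes $\int_{a_c}^1(1-a)a^{-2}\,da$. Their sum is the stated value. $\square$

## 5. Discussion

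### 5.1 Effects of hyperparameters

In the model of [1], every constant rate without overshoot loses a fixed factor in convergence speed when $K>2$. Theorem 4 replaces that factor by a finite additive delay. Moreover, $a_c\le g(1)\to0$ as $K\to\infty$. Teachers that nearly agree on the shared coordinates can therefore produce overshoot at small rates.

For general covariances, lowering the rate need not remove the peak. As $a\to0$, Theorem 3 gives $\Gamma(F,0)=(1+\sqrt F)^2/4$, which exceeds $F$ whenever $F<1$. Even with no final forgetting, the worst-case peak is $\Gamma(0,\beta)=(1+\beta)^2/4$.

### 5.2 Non-Gaussian inputs

Asanuma et al. suggested that non-Gaussian inputs might strengthen overshoot. Theorems 2 and 3 limit this effect under their hypotheses. For whitened inputs with a density and $\langle A,D\rangle>0$, late overshoot begins at exactly $\gamma_{\max}/2$, whatever the shape of the distribution. At fixed $F$ and $\gamma R^2$, no distribution has a higher peak than the Gaussian worst case.

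Our statements concern expected errors of a linear student with noiseless teachers. Theorem 2 concerns late times and omits the threshold itself. One constant is also left open. In Theorem 1(c), the largest value of $\gamma R^2$ that is safe for every input distribution lies in $[\frac12,1]$, and we have not determined it.

## 6. Conclusions

The overshoot boundary of the whitened Gaussian model is an instance of a general law. For Gaussian or elliptical inputs, a common input distribution and isotropic teachers, half the divergence rate is safe for every spectrum, and no larger fraction is. For general covariances and non-Gaussian inputs, we determined the onset of late overshoot and the worst-case height of the peak. In the original model, we completed the phase diagram and found the schedule that avoids overshoot with the least delay.
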